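# Realizable Learning with Complementary Labels: The Exponential Dimension Replaces the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A complementary label names a class to which an example does not belong. Existing guarantees for learning from such labels grow with the number of classes and do not determine how much data a given hypothesis class needs. We study this question for countable hypothesis classes and label sets, in the realizable setting and without computational constraints. Suppose first that every wrong label is excluded with probability at least $c$. We determine the sample complexity up to universal constants, for every $c\in(0,1)$, every sufficiently small expected error, and every class in which two distinct hypotheses agree somewhere. The answer combines the exponential dimension with the Daniely–Shalev-Shwartz dimension. One learner attains it for unknown, instance-dependent annotators. We then consider the Selected-Completely-at-Random (SCAR) setting with known, unequal rates bounded away from one. A rate-weighted exponential dimension characterizes learnability and gives the sample complexity at any fixed small error up to logarithmic factors. Consequently, SCAR saves at most a constant factor when the rates are equal, whereas we show that it can save a polynomial factor when they are not.

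## 1. Introduction

Ruling out a class is often easier than naming the correct one. Complementary-label learning builds a multi-class classifier from such exclusions (Ishida et al., 2017). Its usefulness depends on how many examples it needs, and large label sets remain a practical obstacle (Mai et al., 2026).

Earlier work has mainly relaxed the assumptions on the annotator. Ishida et al. (2017) used one uniformly random wrong label. Yu et al. (2018) allowed a biased transition matrix, and Feng et al. (2020) allowed several labels per example. Wang et al. (2024) introduced the SCAR setting, in which each wrong label $k$ is excluded at its own rate $c_k$. They reduced it to one negative-unlabeled problem per class and bounded the estimation error by a sum over the classes. In partial-label learning, Liu and Dietterich (2014) treated realizable problems with arbitrary annotators, under the ambiguity condition of Cour et al. (2011).

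For ordinary labels, the theory is more complete. The Daniely–Shalev-Shwartz (DS) dimension characterizes learnability (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022) and gives the optimal sample complexity (Pabbaraju, 2026), whatever the number of classes.

SCAR makes a comparable theory possible for complementary labels. It is meaningful for infinitely many classes, becomes ordinary supervision as the rates approach one, and contains positive-unlabeled (PU) learning as a special case. We develop this theory for realizable problems. Table 1 compares the results. Our contributions are as follows:

- **For equal rates**, we determine the sample complexity of each nondegenerate class up to universal constants. The optimal learner needs no rates, class priors, transition matrix or ordinary labels.
- **For known, unequal SCAR rates** bounded away from one, we characterize learnability. A small rate matters only through the complexity of the class on labels that are excluded at least as rarely.
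- **For the SCAR assumption itself**, we exhibit a three-label class on which replacing the rates by lower bounds increases the sample complexity polynomially.

**Table 1.** Comparison of guarantees. Here $q$ is the number of classes, $d_N$ is the Natarajan dimension and $\lambda=\ln\frac1{1-c}$. The other dimensions are defined in Section 3.

| Result | Setting | Upper bound | Lower bound for each class |
|---|---|---|---|
| Wang et al. (2024) | SCAR, finite $q$, stochastic labels | Surrogate estimation error is a sum of $q$ square-root terms | None |
| Liu & Dietterich (2014) | Realizable, rates $\ge c$, finite $q$ | $O\big(\frac{d_N}{c\varepsilon}\ln\frac{d_Nq}{c\varepsilon}\big)$ | None |
| Theorem 3 | Realizable, rates $\ge c$, $E^\circ\ge1$ | $O\big(\frac E\lambda+\frac{d+E^\circ/\lambda}{\varepsilon}\big)$ | Matching |
| Theorem 5 | Realizable, known SCAR rates bounded away from one | $\tilde O(W/\varepsilon)$ | $\Omega(W+W^\circ/\varepsilon)$ |

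## 2. Preliminaries

This section describes the learning problem and the annotators. Throughout, $C$ denotes universal positive constants that may differ between occurrences.

### 2.1. Learning with Ordinary Labels

Let $\mathcal X$ be a measurable space and $\mathcal Y$ a finite or countable label set. Let $\mathcal H$ be a class of at least two measurable functions $\mathcal X\to\mathcal Y$. To avoid measurability questions, we take $\mathcal H$ to be countable and fix an enumeration. Instances follow an unknown distribution $P$. The problem is *realizable*: the true label is $h^*(x)$ for an unknown $h^*\in\mathcal H$.

A *pattern* on $x_1,\dots,x_n$ is a vector $(h(x_1),\dots,h(x_n))$ with $h\in\mathcal H$. Points may repeat. Let $\Pi_{\mathcal H}(n)$ be the supremum of the number of patterns on $n$ points.

A *pseudo-cube* of dimension $n$ is a nonempty finite subset of $\mathcal Y^n$ in which each element has, for each $i$, a neighbor differing from it only in coordinate $i$. The *DS dimension* $d$ is the supremum of the dimensions of pseudo-cubes consisting of patterns.

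### 2.2. Learning with Complementary Labels

The learner receives i.i.d. pairs $(x_i,\bar Y_i)$ with $h^*(x_i)\notin\bar Y_i\subseteq\mathcal Y$, and predicts the label of a fresh instance. Its *risk* is the probability of a wrong prediction, over the sample, the test instance and its own randomness. A hypothesis $h$ is *consistent* with the sample if $h(x_i)\notin\bar Y_i$ for every $i$.

### 2.3. Generation Process of Complementary Labels

**Assumption 1.** Fix rates $c_k\in[0,1]$. The annotator belongs to one of three increasingly large families.

- *Independent SCAR:* each $k\ne h^*(x)$ enters $\bar Y$ independently with probability $c_k$.
- *SCAR:* $\Pr(k\in\bar Y\mid x)=c_k$ for $k\neq h^*(x)$, with arbitrary dependence between labels.
- *Rate-bounded:* $\Pr(k\in\bar Y\mid x)\ge c_k$ for $k\ne h^*(x)$, with arbitrary dependence on the instance and between labels.

The first two are the generation process and the assumption of Wang et al. (2024). With equal rates, the third says that the ambiguity degree is at most $1-c$.

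We write
$$m^{\rm ind}(\varepsilon)\le m^{\rm scar}(\varepsilon)\le m^{\rm any}(\varepsilon)$$
for the smallest sample sizes at which some learner has risk at most $\varepsilon$ for all $P$, all $h^*$ and all annotators in the respective family. A class is *learnable* if this number is finite for every $\varepsilon>0$. Set $\varepsilon_0=10^{-5}$.

## 3. Methodology

We first define the dimensions, and then give learners and guarantees for equal and unequal rates.

### 3.1. Exponential Dimensions

**Definition 2.** The *exponential dimension* (Brukhim et al., 2022) is
$$E=E(\mathcal H)=\sup\{n\ge0:\Pi_{\mathcal H}(n)\ge2^n\}.$$
Define $E_t$ in the same way, counting only patterns whose labels all satisfy $c_k\le t$. The *rate-weighted dimension* is
$$W=W(\mathcal H)=\sup_{0<t\le1}E_t/t.$$
Finally, let $E^\circ$ and $W^\circ$ be the suprema of $E$ and $W$ over the nonempty subclasses $\mathcal H_{x,y}=\{h\in\mathcal H:h(x)=y\}$.

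The condition $E^\circ\ge1$ means that two distinct hypotheses agree at some point.

### 3.2. Equal Rates

Suppose $c_k=c$ for all $k$, and let $\lambda=\ln\frac1{1-c}$. Returning an arbitrary consistent hypothesis can be far from optimal, as is already known for ordinary labels (Daniely & Shalev-Shwartz, 2014). Algorithm 1 instead uses consistent hypotheses to reconstruct training labels. It then applies a prediction rule that tolerates the reconstruction errors.

> **Algorithm 1. Vote, repair and predict**
>
> **Input:** $\mathcal H$, nine batches of $n$ examples, a test instance $x_*$.
>
> 1. **Vote.** For $j=1,\dots,7$, take the first hypothesis consistent with batch $j$. Let $g$ be their plurality vote.
> 2. **Repair.** Set $\varphi(x,\bar Y)=g(x)$ if $g(x)\notin\bar Y$. Otherwise, let $\varphi(x,\bar Y)$ be the value at $x$ of the first hypothesis consistent with batch 8 and with $(x,\bar Y)$.
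> 3. **Predict.** Label batch 9 with $\varphi$. Insert $x_*$ at a uniformly random position and apply the rule of Lemma 14 to the patterns on these $n+1$ points.
>
> **Output:** The label predicted for $x_*$.

**Theorem 3.** *Suppose $E^\circ\ge1$ and all rates equal $c\in(0,1)$. For every $\varepsilon\le\varepsilon_0$,*
$$\frac MC\le m^{\rm ind}(\varepsilon)\le m^{\rm any}(\varepsilon)\le CM,\qquad M=\frac E\lambda+\frac1\varepsilon\Big(d+\frac{E^\circ}\lambda\Big).$$
*Algorithm 1 attains the upper bound without knowing $c$ or $\varepsilon$. In particular, $\mathcal H$ is learnable if and only if $E<\infty$.*

The proof is in Appendices B and C.

**Remark 4.** The term $E/\lambda$ is an initial cost. It is absorbed by the second term unless fixing one label greatly reduces the dimension. When $E^\circ\asymp E$ and $c\le1/2$, the sample complexity is simply $\Theta(E/(c\varepsilon))$. When $E$ is finite and $c\to1$, $M$ tends to the ordinary-label value $d/\varepsilon$. For each class in the theorem, independent SCAR is the hardest rate-bounded annotator up to a constant factor.

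### 3.3. Unequal Rates

Applying Theorem 3 with the smallest rate charges the complexity of the whole class to its most rarely excluded label. Algorithm 2 avoids this by handling labels in decreasing order of rate.

Suppose $W<\infty$. Put $t_s=2^{1-s}$, and let $S$ be the first index with $t_S<1/W$. Since $W\ge1$, we have $S\ge2$. Also $E_{t_S}=0$. For $s<S$, *band $s$* consists of the labels with $t_{s+1}<c_k\le t_s$. Band $S$ contains the remaining labels.

> **Algorithm 2. Peeling by rate**
>
> **Input:** $\mathcal H$, the rates, $n$ examples, a test instance $x_*$.
>
> 1. Insert $x_*$ at a uniformly random position among $N=n+1$ points. Build the families $\mathcal G_{t_s}$ of Lemma 15. Set $U=\{1,\dots,N\}$.
> 2. For $s=1,\dots,S-1$:
>    - Draw independent $b_i\sim{\rm Bernoulli}(1/(2S))$, but set $b_i=0$ at the test position.
>    - For $g\in\mathcal G_{t_s}$, put $K(g)=\{i\in U:g_i\text{ is in band }s\}$ and
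>    $$\widehat w(g)=\sum_{i\in K(g)}\frac{2S\,b_i\,\mathbb I(g_i\in\bar Y_i)}{c_{g_i}}.$$
>    - Choose $\hat g$ minimizing $\widehat w(g)-(1-1/S)|K(g)|$. Give each $i\in K(\hat g)$ the label $\hat g_i$.
>    - Remove $K(\hat g)$ and all indices with $b_i=1$ from $U$.
> 3. Label the remaining indices with the single member of $\mathcal G_{t_S}$.
>
> **Output:** The label given to $x_*$.

**Theorem 5.** *Suppose the rates are known and $\bar c=\sup_kc_k<1$. For every $\varepsilon\le\varepsilon_0$,*
$$\frac{1-\bar c}{C}\Big(W+\frac{W^\circ}\varepsilon\Big)\le m^{\rm ind}(\varepsilon)\le m^{\rm scar}(\varepsilon)\le C\,\frac W\varepsilon\ln^6\frac W\varepsilon .$$
*In particular, $\mathcal H$ is learnable under SCAR if and only if $W<\infty$.*

The proof is in Appendices B and D.

**Remark 6.** Rates may vanish or accumulate at zero. For two labels with rates $0$ and $c$, we have $W=E/c$, which is the PU case. With more labels, $W$ can be much smaller than $E$ divided by the smallest positive rate, as the next section shows.

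## 4. Further Analysis

### 4.1. The Value of the SCAR Assumption

Let $\mathcal X=\mathbb N$, $\mathcal Y=\{a,b,o\}$, and let $D\ge4$ be an integer. Each member of $\mathcal H_D$ is constantly $a$ or constantly $b$, except on at most $D$ points where it equals $o$. Take $c_a=c_b=1/D$ and $c_o=1/2$.

**Theorem 7.** *For this class and these rates,*
$$m^{\rm scar}(\varepsilon_0)\le CD\ln^6D,\qquad m^{\rm any}(\varepsilon_0)\ge D^{3/2}/4.$$

Thus, with unequal rates, an annotator who may supply additional correct exclusions can make learning polynomially harder. Theorem 3 rules this out for equal rates.

### 4.2. Linear Classifiers

**Corollary 8.** *Let $\mathcal H$ consist of the classifiers $\arg\max_{k\le q}\langle w_k,x\rangle$ on $\mathbb R^p$, with rational weights and ties broken by index. Suppose $p\ge3$, $q\ge6$, $0<c\le1/2$ and $\varepsilon\le\varepsilon_0$. With equal rates $c$, all three sample complexities are*
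$$\Theta\Big(\frac{pq\ln q}{c\varepsilon}\Big).$$
*With one uniformly random complementary label per example, the sample complexity is $\Theta(pq^2\ln q/\varepsilon)$.*

Both results are proved in Appendix E.

## 5. Conclusion

We characterized realizable complementary-label learning through the exponential dimension and its rate-weighted version. Several restrictions remain. The results concern expected error and deterministic labels, and the learners are not computationally efficient. For unequal rates, we assume that the rates are known and bounded away from one. There, the bounds match up to logarithms at fixed error, and for all small errors when $W^\circ\asymp W$.

## A. Auxiliary Results

We use two standard bounds (Vapnik & Chervonenkis, 1971; Blumer et al., 1989). Consider a family of sets of VC dimension at most $v$, where $v\ge1$, and $k$ i.i.d. points.

- **(V1)** The probability that some set of measure at least $u$ contains no sample point is at most $\exp(Cv\ln(2/u)-uk/4)$.
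- **(V2)** The probability that some set of measure at least $1/2$ contains fewer than $k/4$ sample points is at most $\exp(Cv-k/C)$.

Fixing one coordinate of a pseudo-cube at an attained value leaves a pseudo-cube on the other coordinates. By induction, a pseudo-cube of dimension $n$ has at least $2^n$ elements. Hence $d\le E$.

**Lemma 9.** *Suppose $E<\infty$, and put $v=E^\circ+1$.*

*(a) $\Pi_{\mathcal H}(n)\le2^{n+E}$. Likewise, at most $2^{n+E_t}$ patterns on $n$ points use only labels of rate at most $t$.*

*(b) For each $g\in\mathcal H$, the family of sets $\{x:h(x)=g(x)\}$, $h\in\mathcal H$, has VC dimension at most $v$. So does the family of their complements.*

*(c) If every member of $\mathcal G\subseteq\mathcal H$ agrees with $h^*$ with probability at least $1/2$ under one distribution, then $\Pi_{\mathcal G}(n)\le2^{n+v}$.*

*Proof.* For (a), split the points into blocks of size $E+1$, padding the last block by repetition. Each block carries fewer than $2^{E+1}$ patterns. The same argument applies to $E_t$.

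For (b), suppose $x_0,\dots,x_k$ are shattered. Then $\mathcal H_{x_0,g(x_0)}$ has at least $2^k$ patterns on $x_1,\dots,x_k$, so $k\le E^\circ$.

For (c), choose one representative in $\mathcal G$ for each pattern. By averaging, at least half of them agree with $h^*$ at a common point $x_0$. Apply (a) to $\mathcal H_{x_0,h^*(x_0)}$. ∎

Write $y_{-i}$ and $F_{-i}$ for a vector and a set of vectors with coordinate $i$ deleted. The next lemma is the sharp multi-class form of the one-inclusion rule of Haussler et al. (1994). It is due to Pabbaraju (2026), building on Hanneke et al. (2026). We include the argument for completeness.

**Lemma 10.** *If a finite $F\subseteq\mathcal Y^N$ has DS dimension at most $d$, there are maps $f_i$ such that each $y\in F$ satisfies $f_i(y_{-i})\ne y_i$ for at most $d$ indices $i$.*

*Proof.* We may assume $N>d$. The projection of $F$ onto any $d+1$ coordinates contains no pseudo-cube. Each nonempty subset of this projection therefore has an element that is singled out, within that subset, by $d$ coordinates. Removing such elements successively gives a triangular system of indicator functions. Thus, on $F$, every function of $d+1$ coordinates is a linear combination of functions of $d$ coordinates.

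Applying this reduction repeatedly to products of coordinate indicators shows that $\mathbb R^F$ has a basis of functions that each use at most $d$ coordinates. At most $|F_{-i}|$ basis functions avoid coordinate $i$. Therefore
$$\sum_i|F_{-i}|\ge(N-d)|F|.$$
The same inequality holds for every subset of $F$. By Hall's theorem, each $y$ can be assigned $N-d$ of its pairs $(i,y_{-i})$, with no pair assigned twice. On an assigned pair, set $f_i(y_{-i})=y_i$. Elsewhere, define $f_i$ arbitrarily. ∎

## B. Proof of the Lower Bounds in Theorems 3 and 5

Many patterns need not be far apart in Hamming distance, because one coordinate may take many values. We first correct this by reweighting the coordinates.

**Lemma 11.** *Let $F\subseteq\mathcal Y^\ell$ have $2^\ell$ elements, where $\ell\ge1$. There are a nonempty $F'\subseteq F$ and a probability vector $w$ such that every $w$-weighted Hamming ball of radius $1/512$ contains at most a $2^{-\ell/2}$ fraction of $F'$.*

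*Proof.* Let $\mu$ be uniform on $F$. For $y\in F$, put
$$s_i(y)=-\log_2\mu(y_i\mid y_1,\dots,y_{i-1}),\qquad a_i(y)=1+\lfloor s_i(y)/32\rfloor.$$
Since $\sum_is_i(y)=\ell$, the vector $a(y)$ takes at most
$$\binom{\ell+\lfloor\ell/32\rfloor}{\ell}\le(33e)^{\ell/32}\le2^{\ell/4}$$
values. Let $a$ be the most frequent value and $F'$ the set on which it occurs. Then $|F'|\ge2^{3\ell/4}$ and $\sum_ia_i\le2\ell$. Set $w_i=a_i/\sum_ja_j$.

A member of a ball differs from its center on a set $A$ with $|A|\le\sum_{i\in A}a_i\le\ell/256$. There are at most $(256e)^{\ell/256}\le2^{\ell/8}$ such sets.

Fix $A$ and choose the coordinates of a member of $F'$ in order. Outside $A$ they are forced. At $i\in A$ there are at most $2^{32a_i}$ choices, because each has conditional probability greater than $2^{-32a_i}$. This gives at most $2^{\ell/8}$ members for each $A$, and at most $2^{\ell/4}$ in the ball. ∎

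**Lemma 12.** *Suppose $\ell\ge1$ points carry $2^\ell$ patterns whose labels all satisfy $\ln\frac1{1-c_k}\le\theta$. Under independent SCAR, every learner with $n\le\ell/(64\theta)$ examples has worst-case risk at least $10^{-4}$. If the patterns come from one subclass $\mathcal H_{x_0,y_0}$, then for every $n$ the worst-case risk is at least $10^{-4}\beta$, where $\beta=\min\{1,\ell/(64\theta n)\}$.*

*Proof.* Apply Lemma 11 and draw the target pattern uniformly from $F'$. Give the $\ell$ points masses $\beta w_i$, and put the remaining mass on $x_0$. In the first statement $\beta=1$, so $x_0$ is not needed.

Consider a reference experiment in which, on draws from the $\ell$ points, *every* label $k$ is excluded independently with probability $c_k$, including the true label. Other draws are unchanged. The reference sample is independent of the target. Hence, in this experiment, the learner's predictions lie within $w$-distance $1/512$ of the target with probability at most $2^{-\ell/2}$.

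On each affected draw, the actual law of $\bar Y$ is the reference law conditioned on not excluding the true label. If there are $K$ such draws, the likelihood ratio is therefore at most $e^{\theta K}$. Markov's inequality gives $\Pr(K>8n\beta)\le1/8$. The actual probability of distance at most $1/512$ is thus at most
$$\tfrac18+e^{\ell/8}2^{-\ell/2}<0.93.$$
The risk is at least $0.07\beta/512>10^{-4}\beta$. ∎

*Lower bound in Theorem 3.* Lemma 12 with $\theta=\lambda$ gives the terms $E/\lambda$ and $E^\circ/(\lambda\varepsilon)$. If $E=\infty$, it applies with arbitrarily large $\ell$, and the proof is finished.

For the remaining term, put $d'=\max\{1,d-1\}$. Some $\mathcal H_{x_0,y_0}$ has a pseudo-cube of dimension $d'$: fix one coordinate if $d\ge2$, and use $E^\circ\ge1$ otherwise. Draw the target uniformly from this pseudo-cube. Spread mass $\beta=\min\{1,d'/(2n)\}$ evenly over its points, with the rest on $x_0$.

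Each of these points is absent from the sample with probability at least $1/2$. Even given all other true labels, its label is uniform over at least two values. The risk is therefore at least $\beta/4$, which gives the term $d/\varepsilon$. ∎

*Lower bound in Theorem 5.* If $c_k\le t$, then $\ln\frac1{1-c_k}\le t/(1-\bar c)$. Apply Lemma 12 with this value of $\theta$ to the patterns defining $E_t$, for $\mathcal H$ and for each $\mathcal H_{x,y}$. Then take suprema. ∎

## C. Proof of the Upper Bound in Theorem 3

Fix a rate-bounded annotator, suppose $E<\infty$, and put $v=E^\circ+1\le2E^\circ$. We need two lemmas. The first avoids the factor $\ln(1/c)$ that a direct union bound would introduce.

**Lemma 13.** *Let $\mathcal G\subseteq\mathcal H$ satisfy $\Pi_{\mathcal G}(k)\le2^{k+b}$ for all $k$. Let $P(R)=r>0$ and $u\in(0,1)$. The probability that some $h\in\mathcal G$ with $P(h\ne h^*\mid R)>u$ is consistent with $n$ examples is at most*
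$$\exp\big(C(b+v/u^2)-cnru/C\big).$$

*Proof.* Measure distances by disagreement under $Q=P(\cdot\mid R)$. Consider a finite subset of $\mathcal G$ whose pairwise distances exceed $u/4$. By (V1) and Lemma 9(b), a sample of $k=\lceil Cv/u^2\rceil$ points from $Q$ separates any fixed member from all the others with probability at least $1/2$. The subset therefore has at most $2\Pi_{\mathcal G}(k)$ members. A maximal such subset is a $u/4$-cover of size at most $2^{k+b+1}$.

Each $h$ in the statement is within $u/4$ of a cover element $g$ with $Q(g\ne h^*)>3u/4$. Fix such a $g$ and put $B=R\cap\{g\ne h^*\}$. For the analysis, mark each example with $x\in B$ and $g(x)\in\bar Y$ independently with probability $c/\Pr(g(x)\in\bar Y\mid x)$. The number $K$ of marked examples is ${\rm Bin}(n,cP(B))$. Given $K$, their instances are i.i.d. from $P(\cdot\mid B)$.

A consistent $h$ differs from $g$ at every marked instance. However, any $h$ within $u/4$ of $g$ has $P(h=g\mid B)\ge2/3$. By (V1), the probability that such an $h$ is consistent is at most
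$$\mathbb E\,e^{Cv-K/8}\le e^{Cv-cnru/C}.$$
A union bound over the cover finishes the proof. ∎

The second lemma makes Lemma 10 tolerate wrong labels without a logarithmic loss. It uses the device of running a learner on all subsamples, as in Hopkins et al. (2024).

**Lemma 14.** *Let $Z=Z_1\times\dots\times Z_N$ be finite, and let the nonempty set $F\subseteq Z$ have DS dimension at most $d$. There is a rule for predicting $y_i$ from $y_{-i}$ that errs on at most $54d+16t+8$ indices whenever $y\in Z$ has Hamming distance $t$ from $F$. The rule does not know $t$.*

*Proof.* Let $F^t$ contain the vectors of $Z$ within distance $t$ of $F$. We first show that its DS dimension is at most $27d+8t$.

Put $k=4d$, and suppose $F^t$ has a pseudo-cube on $\ell>k$ coordinates. Draw $y$ uniformly from it. Fix, as a function of $y$, a pattern $y'$ of $F$ within distance $t$. Reveal $y$ on a uniformly random set $T$ of $k$ coordinates. Then predict the other $u=\ell-k$ coordinates in order, revealing each after its prediction. Every prediction is wrong with probability at least $1/2$, since $y$ is uniform on a pseudo-cube.

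Each $T'\subseteq T$ defines an expert, which predicts coordinate $i$ from $y_{T'}$ by Lemma 10 for the projection of $F$ onto $T'\cup\{i\}$. Consider $T'=\{j\in T:y_j=y'_j\}$ and a uniformly random $i\notin T$. Given $T\cup\{i\}$, the index $i$ is uniform in that set. Thus the probability that $y_i=y'_i$ and this expert errs is at most $d/(k+1)$. Its expected number of mistakes is at most $t+u/4$.

Exponential weights over $2^k$ experts has expected regret at most $\sqrt{uk\ln2/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Consequently,
$$u/4\le t+\sqrt{uk\ln2/2}\le t+u/8+k\ln2,$$
and $\ell=u+k\le8t+27d$.

To predict $y_i$, compute the distance $s$ from $y_{-i}$ to $F_{-i}$ and apply Lemma 10 to $F^{s+1}$. If $y$ has distance $t$ from $F$, then $s\in\{t-1,t\}$. Only the rules for $F^t$ and $F^{t+1}$ are used, and both sets contain $y$. Adding their error bounds proves the lemma. ∎

*Proof of the upper bound.* Suppose $\lambda n\ge C_0E$ for a sufficiently large universal $C_0$. Given the instances, a fixed pattern with $z$ errors is consistent with probability at most $e^{-\lambda z}$. Hence, if $\lambda\ge8$ and there are $N\ge n$ examples, Lemma 9(a) gives
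$$\Pr(\text{some consistent pattern has at least }N/4\text{ errors})\le2^{N+E}e^{-\lambda N/4}\le(2/e)^N.\tag{1}$$

**Step 1: voting.** Let $\hat h$ be the first hypothesis consistent with one batch, and put $\mathcal G=\{h:P(h\ne h^*)\le1/2\}$. We claim that
$$\Pr(\hat h\notin\mathcal G)\le Cv/(cn).\tag{2}$$
If $\lambda<8$, then $c\ge\lambda/9$. In this case (2) follows from Lemma 13 applied to $\mathcal H$, with $b=E$, $R=\mathcal X$ and $u=1/2$. If $\lambda\ge8$, then (V2) and (1) bound the probability by $\min\{1,e^{Cv-n/C}\}+(2/e)^n$, which also gives (2).

We now adapt the level-set argument of Aden-Ali et al. (2024). Define
$$f(x)=\Pr\big(\hat h\in\mathcal G,\ \hat h(x)\ne h^*(x)\big).$$
For $a\in(0,1)$, let $R=\{f>a\}$ have mass $r$. If $r>0$, Lemmas 9(c) and 13 with $u=a/2$ give
$$a\le\mathbb E[f(x)\mid x\in R]\le a/2+\exp(Cv/a^2-cnra/C).$$
Thus $r\le Cv/(cna^3)$, and
$$\mathbb E f(x)^4=\int_0^14a^3P(f>a)\,da\le Cv/(cn).$$
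The plurality vote errs only if at least four of its seven independent voters err. Its risk $\rho$ therefore satisfies
$$\rho\le7\Pr(\hat h\notin\mathcal G)+35\,\mathbb Ef(x)^4\le Cv/(cn).\tag{3}$$

**Step 2: repairing.** Let $\tau$ be the probability that $\varphi$ mislabels a fresh example. We claim that
$$\tau\le C(1+v/\lambda)/n.\tag{4}$$
Whenever $g$ is correct, so is $\varphi$. Thus (3) proves (4) for $\lambda<8$.

Suppose $\lambda\ge8$. Consider batch 8 together with the fresh example, and put $N=n+1$. Condition on $g$ and these instances. Let $A$ be the set of indices where $g$ errs. Let $J$ count the errors on $A$ of the first hypothesis consistent with all $N$ examples.

By Lemma 9(c) for the empirical distribution, hypotheses with fewer than $N/4$ errors have at most $2^{|A|+v}$ patterns on $A$. The probability that one of them is consistent and has at least $z$ errors on $A$ is at most $\min\{1,2^{|A|+v}e^{-\lambda z}\}$. Integrating over $z$, and using (1) for the other hypotheses, gives
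$$\mathbb EJ\le\frac{|A|+v+1}{\lambda}+N(2/e)^N.$$

Now remove the conditioning, so that $\mathbb E|A|=N\rho$. If $\varphi$ errs, either $g$ is wrong and its label was not excluded, or the fresh example is counted by $J$. The first consistent hypothesis is a symmetric function of the $N$ examples. Exchangeability therefore gives
$$\tau\le e^{-\lambda}\rho+\frac{\mathbb EJ}N\le\frac{2\rho}\lambda+\frac{v+1}{\lambda N}+\frac2N.$$
Since $c\ge1/2$ here, (3) yields (4).

**Step 3: predicting.** Given $\varphi$, the relabeled examples of batch 9 are i.i.d. For the analysis, give the test instance a complementary-label set and relabel it too. Apply Lemma 14 with $Z_i=\{h(x_i):h\in\mathcal H\}$. These sets are finite and contain the repaired labels.

The expected distance from the repaired vector to the true pattern is $N\tau$. Since the test position is uniform, the prediction differs from the repaired test label with probability at most $(54d+8)/N+16\tau$. As $d\ge1$, the true risk is at most
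$$\frac{54d+8}N+17\tau\le\frac Cn\Big(d+\frac{E^\circ}\lambda\Big).$$
Taking $n=\lceil CM\rceil$ completes the proof. ∎

## D. Proof of the Upper Bound in Theorem 5

Discarding the labels of rate greater than $t$ turns $\mathcal H$ into a class of partial functions. We complete these functions by compression, following the approach of Alon et al. (2021).

**Lemma 15.** *Suppose $E<\infty$ and fix $N\ge2$ points. There is a family $\mathcal G_t\subseteq\mathcal Y^N$ with $\ln|\mathcal G_t|\le CE_t\ln^2N$ such that each $h\in\mathcal H$ agrees with some $g\in\mathcal G_t$ throughout $L(h)=\{i:c_{h(x_i)}\le t\}$.*

*Proof.* If $E_t=0$, each point admits at most one label of rate at most $t$, so one vector suffices.

Otherwise put $k=E_t$. For an index set $I$, let $F_I$ contain the patterns on $I$ that use only labels of rate at most $t$. Its DS dimension is at most $k$.

A set $T$ of at most $3k$ indices, together with a pattern in $F_T$, defines a predictor. It copies the pattern on $T$, and at $i\notin T$ it applies Lemma 10 to $F_{T\cup\{i\}}$. By Lemma 9(a), there are at most $(N+1)^{3k}2^{4k}$ such predictors.

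Fix $h$ and any distribution on $L(h)$. Draw $3k$ indices from it and label them by $h$. By exchangeability, the resulting predictor errs on a further draw with probability at most $k/(3k+1)<1/3$. The minimax theorem gives a distribution over predictors that is correct at each $i\in L(h)$ with probability at least $2/3$.

By Hoeffding's inequality and a union bound, some plurality vote of $\lceil C\ln N\rceil$ predictors is correct throughout $L(h)$. Let $\mathcal G_t$ consist of all votes of this size. ∎

*Proof of the upper bound.* We show that Algorithm 2 has risk at most $CW\ln^6N/N$. We may assume $W\le N$, so $S\le C\ln N$. Condition on the instances. First analyze a symmetric run, in which all $N$ points have complementary-label sets and no coin is forced to zero.

Put $\gamma=1/S\le1/2$. At stage $s$, define:

- $w(g)$ as the number of indices in $K(g)$ at which $g$ is wrong;
- $z(g)$ as the number of indices in $U$ whose true label is in band $s$ and at which $g$ is wrong;
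- $a_s$ as the number of indices in $U$ whose true label is in an earlier band.

Up to a term independent of $g$, the quantity $w(g)-(1-\gamma)|K(g)|$ equals $\gamma w(g)+(1-\gamma)z(g)$. Lemma 15 provides $g^*\in\mathcal G_{t_s}$ with $z(g^*)=0$ and $w(g^*)\le a_s$.

No set $\bar Y_i$ with $i\in U$ has yet been inspected. Given the past, $\widehat w(g)$ is therefore a sum of independent variables in $[0,4S/t_s]$. Its mean is $w(g)$ by SCAR. Bernstein's inequality and a union bound show that, with probability at least $1-1/(SN)$, every $g\in\mathcal G_{t_s}$ satisfies
$$|\widehat w(g)-w(g)|\le\frac\gamma2w(g)+\frac{CS^2}{t_s}\ln\big(2SN|\mathcal G_{t_s}|\big).\tag{5}$$
For $s<S$, both $1/t_s$ and $E_{t_s}/t_s$ are at most $W$. The last term of (5) is thus at most $\Delta=CS^2W\ln^2N$.

Suppose (5) holds at every stage. Comparing $\hat g$ with $g^*$ gives
$$\frac\gamma2w(\hat g)+(1-\gamma)z(\hat g)\le\frac{3\gamma}2a_s+2\Delta.$$
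Hence
$$z(\hat g)\le3\gamma a_s+4\Delta,\qquad w(\hat g)\le3a_s+4S\Delta.$$
Since $a_1=0$ and $a_{s+1}\le a_s+z(\hat g)$, we get $a_s\le4e^3S\Delta$. The sum of $w(\hat g)+z(\hat g)$ over all stages is therefore at most $CS^2\Delta$.

An index whose coins are all zero can be mislabeled only if it is counted in this sum. Indeed, if it is never counted, it is labeled correctly at the stage of its true band, or in the final step. The probability that (5) fails at some stage is at most $1/N$. The expected number of mislabeled indices with all coins zero is thus at most $CS^2\Delta+1$.

Draw all coins in advance. The actual algorithm is the symmetric run conditioned on the test index having all coins zero, an event of probability at least $1/2$. Since the test position is uniform, its risk is at most
$$\frac{2(CS^2\Delta+1)}N\le\frac{CW\ln^6N}N.$$
Solving for $N$ proves the bound. ∎

## E. Proofs for Section 4

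*Proof of Theorem 7.* We have $E_t=0$ for $t<1/D$ and $E_t=1$ for $1/D\le t<1/2$. Also $\Pi_{\mathcal H_D}(n)\le2\sum_{j\le D}\binom nj$, so $E\le CD$. Thus $W\le CD$, and Theorem 5 gives the upper bound.

For the lower bound, put $t=1/D$ and $\beta=2t/(1+2t)\le1/3$. Choose a uniformly random $D$-element set $O\subseteq\{1,\dots,L\}$, where $L$ is large. Spread mass $\beta$ evenly over $O$ and mass $1-\beta$ evenly over its complement in $\{1,\dots,L\}$.

In the first experiment, the target equals $o$ on $O$ and $a$ elsewhere. On $O$, the annotator returns $\{a\}$ or $\{a,b\}$ with equal probability. Elsewhere, it returns $\{b\}$ with probability $t$ and $\{o\}$ otherwise. The second experiment exchanges $a$ and $b$. Both annotators are rate-bounded. Since $\beta/2=(1-\beta)t$, the marginal law of $\bar Y$ is the same in both experiments.

Condition on the test instance lying outside $O$. Unless an instance repeats, either experiment can be coupled to agree with a common one, in which the instances are uniformly random distinct points, independent of the i.i.d. label sets. For $n\le D^{3/2}/4$, a repetition has probability at most
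$$\frac{n^2\beta^2}{2D}+o(1)\le\frac18+o(1)\qquad(L\to\infty).$$
The average risk over the two experiments is therefore at least $\frac23(\frac12-\frac18)-o(1)>\varepsilon_0$. ∎

*Proof of Corollary 8.* A pattern on $n\ge pq$ points is determined by the signs of at most $nq^2$ linear forms in $pq$ variables. The standard count of faces in a hyperplane arrangement gives $\Pi_{\mathcal H}(n)\le(2enq/p)^{pq}$. Hence $d\le E\le Cpq\ln q$.

Conversely, put $k=\lfloor(p-1)/2\rfloor$ and take the points $(1,u,\dots,u^{p-1})$ for $u=1,\dots,qk$. Every partition of these indices into labeled blocks $B_1,\dots,B_q$ of size $k$ is realized by the scores $-\prod_{u'\in B_j}(u-u')^2$.

Fixing the label of the first point leaves at least $(q!)^k/q$ patterns. For $q\ge6$ this is at least $2^{qk}$, so repeating points gives
$$E^\circ\ge\big\lfloor\log_2\big((q!)^k/q\big)\big\rfloor\ge pq\ln q/C.$$
Since $\lambda\asymp c$ for $c\le1/2$, Theorem 3 proves the first claim.

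A single uniform complementary label satisfies SCAR with $c=1/(q-1)$, so the upper bound applies. Its law has density at most $q/(q-1)$ relative to a uniform label on all $q$ classes. The proof of Lemma 12, with this reference law and $\theta=\ln\frac q{q-1}$, gives the matching lower bound. ∎
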